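# Choosing the Rotation: One-bit Mean Estimation Without Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

DRIVE compresses a $d$-dimensional vector by rotating it at random and keeping the signs. We ask what happens if the sender instead chooses her rotation from a fixed public list of $K$ rotations, on which the input may depend. We determine, up to constant factors, how the best worst-case error differs from the $1-2/\pi$ of a uniform random rotation. For every fixed $\eta>0$, it is larger by $\Theta(1/\sqrt K)$ when $K\le d^{1-\eta}$, and smaller by $\Theta(\sqrt{\ln K/d})$ when $d^{1+\eta}\le K\le e^d$. Exact unbiasedness has nearly the same threshold: it needs $d$ rotations, and $O(d\log d)$ suffice.

## 1 Introduction

Distributed learning systems often compress a gradient to about one bit per coordinate. In DRIVE, due to Vargaftik et al. [1], the two parties draw a rotation $R$ from shared randomness, and the sender transmits $\operatorname{sign}(Rx)$ and a scale. The guarantees require $x$ to be independent of $R$. If $R$ is fixed and known, some input has normalized error at least $1-1/d$. Yet the error is determined by $\|Rx\|_1$, which the sender can compute. She could therefore try several fixed rotations and name the best one. How many does she need to do as well, on every input, as with a fresh random rotation?

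Random rotations were used for mean estimation in [2]. With a uniform rotation, DRIVE has error $(1-\frac2\pi)(1-\frac1d)$, or $\frac\pi2-1+o(1)$ when unbiased. Later work treats other bit budgets [3] and Hadamard rotations [4, 5], again for inputs independent of the rotation. Replacing shared randomness by an index into a fixed list goes back to Newman [6]. Sending the index of the best transform is known in signal processing as selected mapping [7], and unbiased sampling from a convex hull appears in vqSGD [8].

The closest results come from convex geometry. Kashin's theorem [9] implies that two rotations keep the worst-case error bounded away from $1$. The global form of Dvoretzky's theorem [10, 11] gives error $1-\frac2\pi+O(1/\sqrt K)$, even on average over the list. The lower bounds for approximation by zonotopes and for $\ell_1$ sketches [12, 13] concern sums of absolute values. Such sums describe an average over the list, and a bad average does not prevent one rotation from being good.

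Our main result is a lower bound for the best rotation. For every list of $K\le d^{1-\eta}$ rotations, we find a single input on which all $K$ have error $1-\frac2\pi+\Omega(1/\sqrt K)$. The rate is optimal, and so is the exponent of the range: with $K=O(d)$, choosing beats the uniform rotation on every input. No input-independent distribution over rotations can do that. We also show that the sender can use her choice to cancel the bias exactly, which gives distributed mean estimation with no shared randomness and a smaller error than in [1].

## 2 Problem Formulation and Notation

**1b - Vector Estimation.** A sender encodes $x\in\mathbb R^d\setminus\{0\}$ and a receiver outputs $\hat x$. The *vNMSE* is $\mathbb E\|x-\hat x\|_2^2/\|x\|_2^2$. We follow [1] in treating the scale as a real number. That paper explains how to round it to $O(\log d)$ bits.

**1b - Distributed Mean Estimation.** Each of $n$ clients encodes a vector, and a server averages the estimates. The *NMSE* is the mean squared error of this average, divided by the average squared norm of the inputs.

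**Lists.** A *list* consists of orthogonal matrices $R_1,\dots,R_K$, fixed before the inputs and known to everyone. Senders may use private randomness only.

**Notation.** We set $\operatorname{sign}(0)=1$ and $\mu=\sqrt{2/\pi}$. The variable $Z$ is standard normal with density $\varphi$, and $U$ is uniform on the unit sphere. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_q}$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except in Theorem 4 and Lemmas 4 and 6, where they may depend on $\eta$. We assume throughout that $d$ is sufficiently large.

*Rotation Property.* As in [1], the relevant quantity is
$$\mathcal L(R,x)=\frac{\|Rx\|_1^2}{d\,\|x\|_2^2}.$$
By [1], $\mathbb E\|U\|_1\ge\mu\sqrt d$ and $\mathbb E\|U\|_1^2=1+\frac2\pi(d-1)$.

## 3 The DRIVE Algorithm With a List

> **Algorithm 1**
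>
> **Sender:** Choose an index $k$ and a scale $S$. Send $(k,S,\operatorname{sign}(R_kx))$.
>
> **Receiver:** Output $\hat x=S\cdot R_k^T\operatorname{sign}(R_kx)$.

The index costs $\lceil\log_2K\rceil$ bits. For a given $k$, the best scale is $\|R_kx\|_1/d$, and its normalized squared error is $1-\mathcal L(R_k,x)$ [1, Lemma 1]. No other sign vector does better. The optimal worst-case vNMSE is therefore $1-\frac2\pi+\Delta(d,K)$, where
$$\Delta(d,K)=\frac2\pi-\max_{R_1,\dots,R_K}\ \min_{x\ne0}\ \max_k\ \mathcal L(R_k,x).$$
On this scale, a uniform random rotation achieves $-(1-\frac2\pi)/d$. Averaging over $x$ shows that no distribution over rotations achieves less.

**Theorem 1.** *Fix $\eta\in(0,1)$. With constants depending only on $\eta$,*
$$\Delta(d,K)=\begin{cases}\ \ \Theta\big(1/\sqrt K\big)& 1\le K\le d^{1-\eta},\\[2pt] -\Theta\big(\sqrt{\ln K/d}\big)& d^{1+\eta}\le K\le e^d.\end{cases}$$
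*The shortest list that matches the uniform random rotation on every input has length between $d^{1-o(1)}$ and $O(d)$.*

This follows from Theorem 2, Lemma 3 and Theorem 4 below.

## 4 DRIVE With a Random List

We obtain good lists by drawing $K$ independent uniform rotations once and fixing them.

### 4.1 1b - Vector Estimation

We use two lemmas, proved in Appendix A.1. The first applies an argument of Schechtman [14].

**Lemma 1.** *If $h$ is $\lambda$-Lipschitz on the unit sphere, then for every $K$ some list satisfies $\big|\frac1K\sum_kh(R_kx)-\mathbb Eh(U)\big|\le C\lambda/\sqrt K$ for all unit $x$.*

**Lemma 2.** *For $1\le t\le c\sqrt d$, we have $\Pr[\|U\|_1\ge\mu\sqrt d+t]\ge e^{-Ct^2}$.*

Part (i) of the next theorem is the known bound of [10, 11].

**Theorem 2.** *(i) For all $K$, $\Delta(d,K)\le C/\sqrt K$. (ii) For $Cd\le K\le e^d$, $\Delta(d,K)\le-c\sqrt{\ln(K/d)/d}$.*

*Proof.* For (i), apply Lemma 1 to $h=\|\cdot\|_1$ with $\lambda=\sqrt d$.

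For (ii), let $t=c\sqrt{\ln(K/d)}$ and $h(y)=\max\{0,\|y\|_1-\mu\sqrt d-t\}$. If $c$ is small and $K/d$ is large, Lemma 2 applied at $t+1$ gives $\mathbb Eh(U)\ge(d/K)^{1/4}$. This exceeds the deviation $C\sqrt{d/K}$ in Lemma 1. Hence every unit $x$ has an index $k$ with $h(R_kx)>0$, and for this index $\mathcal L(R_k,x)\ge\frac2\pi+t/\sqrt d$. ∎

### 4.2 1b - Distributed Mean Estimation

For averaging we want $\mathbb E\hat x=x$. The sender can achieve this by drawing $k$ from a distribution that depends on $x$. The proof is in Appendix A.2.

**Theorem 3.** *(i) If $K<d$, then for any list and any randomized choice of $(k,S)$, Algorithm 1 is biased on almost every input.*

*(ii) For $K=\lceil Cd\ln d\rceil$, there are a list and a randomized choice of $k$ such that, with $S=\|x\|_2^2/\|R_kx\|_1$, every input satisfies $\mathbb E\hat x=x$ and, with probability one,*
$$\|x-\hat x\|_2^2\le\Big(\frac\pi2-1-\frac1{\sqrt d}\Big)\|x\|_2^2 .$$

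The errors of clients with independent private coins are uncorrelated, which gives the following.

**Corollary 1.** *With $O(\log d)$ additional bits per client and no shared randomness, Algorithm 1 has NMSE at most $(\frac\pi2-1-d^{-1/2})/n$ for every $n$ and all inputs.*

In comparison, both unbiased scales of [1] have vNMSE at least $d/\mathbb E\|U\|_1^2-1\ge\frac\pi2-1-\frac1d$ under a uniform rotation, by Jensen's inequality.

## 5 DRIVE With an Arbitrary List

We now show that no list does substantially better. For long lists, a random input suffices.

**Lemma 3.** *For $K\le e^d$, $\Delta(d,K)\ge-C\sqrt{\ln(2K)/d}$.*

*Proof.* Each $\|R_kU\|_1$ has mean at most $\mu\sqrt d+1$. By concentration on the sphere [15], its deviation from the mean has subgaussian norm $O(1)$. A union bound gives a unit $x$ with $\|R_kx\|_1\le\mu\sqrt d+C\sqrt{\ln(2K)}$ for all $k$. ∎

For short lists, the input must be adapted to the list.

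**Theorem 4.** *Fix $\eta\in(0,1)$ and let $d\ge d_0(\eta)$ and $K\le d^{1-\eta}$. For every list there is an $x\neq0$ such that*
$$\mathcal L(R_k,x)\le\frac2\pi-\frac c{\sqrt K}\qquad\text{for all }k.$$

We build $x$ in two steps. We draw a Gaussian vector $g$, and then add Gaussian noise whose covariance depends on $g$. Noise increases the expected absolute value most at coordinates near zero, so we steer it away from those coordinates in all $K$ bases at once. This use of second-order information is related to Subag's Hessian descent [16].

Let $a_i$, for $i\in I_k$, be the rows of $R_k$, so that there are $Kd$ rows in total. Define
$$f(z)=\mathbb E\varphi(Z)-\varphi(z),\qquad M_k(g)=\sum_{i\in I_k}f(\langle a_i,g\rangle)\,a_ia_i^T,$$
where $g$ is a standard Gaussian vector. Note that $\mathbb EM_k=0$.

Fix an even integer $m\ge\max\{14,\,4+2/\eta\}$. Set
$$q=2\lceil\ln d\rceil,\qquad\Gamma=Cq^{m/2}K^{1/(m-4)}$$
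with $C$ sufficiently large. Call a smooth map $B$ from $\mathbb R^d$ to the symmetric $d\times d$ matrices *admissible* if
$$\|B(g)\|\le1\ \text{ for all }g,\qquad(\mathbb E\|DB(g)\|^q)^{1/q}\le\Gamma .$$
Here $\|DB\|$ is the norm of the derivative as a map from $\ell_2$ to the Frobenius norm. The first condition lets us use $B$ in a covariance, and the second gives concentration. The main step is the following lemma, proved in Appendix B.

**Lemma 4.** *For every probability vector $w\in\mathbb R^K$, some admissible $B$ satisfies $\sum_kw_k\,\mathbb E\langle M_k(g),B(g)\rangle\ge cd/\sqrt K$.*

*Proof of Theorem 4.*

**One map for all rotations.** Let $\gamma=cd/\sqrt K$ be the bound in Lemma 4. The vectors $(\mathbb E\langle M_k,B\rangle)_{k\le K}$, over admissible $B$, form a convex set. This set meets the open orthant $\{v:v_k>\gamma/2\text{ for all }k\}$. Otherwise, a separating hyperplane would give a probability vector $w$ contradicting Lemma 4.

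Take a map $B$ whose vector lies in this orthant and replace it by $(B-\mathbb EB)/2$. Since $\mathbb EM_k=0$, we obtain an admissible $B$ with
$$\mathbb EB=0,\qquad\mathbb E\langle M_k,B\rangle\ge\gamma/4\quad\text{for all }k.\tag{1}$$

**The input.** Let $g,g',h$ be independent standard Gaussian vectors, let $\delta=1/300$, and put
$$Q=I+\tfrac14B(g')+\delta B(g),\qquad x=g+Q^{1/2}h.$$
The eigenvalues of $Q$ lie in $[\frac12,\frac32]$. The independent copy $B(g')$ will pay for the second-order effect of $B(g)$.

Let $\Psi(z,s)=\mathbb E|z+\sqrt sZ|$. Then $|\partial_z\Psi|\le1$ and $\partial_s\Psi=s^{-1/2}\varphi(z/\sqrt s)$. For $s\ge\frac12$, both $|\partial_s\Psi|$ and $|\partial_s^2\Psi|$ are at most $1$. Given $g$ and $g'$, the means of $\|R_kx\|_1$ and $\|x\|_2^2$ are
$$F_k=\sum_{i\in I_k}\Psi(\langle a_i,g\rangle,\ a_i^TQa_i),\qquad V=\|g\|_2^2+\operatorname{tr}Q.$$

**Expectations.** Fix a row $a$ and write $z=\langle a,g\rangle$, $\beta=a^TB(g)a$ and $\beta'=a^TB(g')a$. The mean value theorem gives
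$$\Psi\big(z,1+\tfrac{\beta'}4+\delta\beta\big)\le\Psi\big(z,1+\tfrac{\beta'}4\big)+\delta\beta\varphi(z)+\tfrac\delta4|\beta|\big(|\beta|+|\beta'|\big).$$
The variables $\beta,\beta'$ are centered and identically distributed, and $\beta'$ is independent of $z$. For $|t|\le\frac14$ we have $\sqrt{2+t}\le\sqrt2+\frac t{2\sqrt2}-\frac{t^2}{27}$. The first term on the right therefore has expectation
$$\mu\,\mathbb E\sqrt{2+\beta'/4}\le\mu\sqrt2-\tfrac\mu{432}\mathbb E\beta^2 .$$
The second term has expectation $-\delta\,\mathbb E[\beta f(z)]$. The third has expectation at most $\frac\delta2\mathbb E\beta^2$, and $\frac\delta2<\frac\mu{432}$. Summing over the rows of $R_k$ and using (1),
$$\mathbb EF_k\le\mu\sqrt2\,d-\delta\gamma/4,\qquad\mathbb EV=2d.\tag{2}$$

**Concentration.** The Maurey–Pisier inequality [17] states that a locally Lipschitz function $F$ of a standard Gaussian vector satisfies
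$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F\|_2\big\|_{L^q}.$$
By Markov's inequality, $|F-\mathbb EF|$ exceeds $e$ times this bound with probability at most $e^{-q}\le d^{-2}$.

The rows of $R_k$ are orthonormal, so
$$\|\nabla F_k\|_2\le\sqrt d\,\big(1+\|DB(g)\|+\|DB(g')\|\big).$$
The same bound, plus $2\|g\|_2$, holds for $V$. Since $K+1<d^2$, we can fix $g,g'$ so that $F_1,\dots,F_K,V$ are all within $E=C\sqrt{qd}\,\Gamma$ of their means. Our choice of $m$ gives $K^{1+2/(m-4)}\le d^{1-\eta^2}$, and hence
$$\frac E{d/\sqrt K}\le Cq^{(m+1)/2}d^{-\eta^2/2}=o(1).$$
In particular, $\|g\|_2^2\le V\le3d$.

As functions of $h$, both $\|R_kx\|_1$ and $\|x\|_2^2$ now have gradients of $L^q$ norm $O(\sqrt d)$. The same argument gives an $h$ for which they are all within $E$ of their conditional means. By (2), this input satisfies, for every $k$,
$$\|R_kx\|_1\le\mu\sqrt2\,d-\delta\gamma/4+2E,\qquad\|x\|_2^2\ge2d-2E.$$
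Since $E=o(\gamma)$, we get $\mathcal L(R_k,x)\le\mu^2-c/\sqrt K$. ∎

## 6 Discussion

**Proven Error Bounds.** The table summarizes the results for the best list.

| List length | Biased vNMSE | Unbiased vNMSE |
|---|---|---|
| $K\le d^{1-\eta}$ | $1-\frac2\pi+\Theta(1/\sqrt K)$ | unattainable |
| $K=\lceil Cd\rceil$ | $\le1-\frac2\pi-c/\sqrt d$ | open |
| $K=\lceil Cd\ln d\rceil$ | $\le1-\frac2\pi-c\sqrt{\ln\ln d/d}$ | $\le\frac\pi2-1-d^{-1/2}$ |
| $d^{1+\eta}\le K\le e^d$ | $1-\frac2\pi-\Theta(\sqrt{\ln K/d})$ | $\le\frac\pi2-1-d^{-1/2}$ |

**Choice Versus Chance.** The proof of Theorem 2(i) also works when $k$ is drawn uniformly. For $K\le d^{1-\eta}$, therefore, letting the sender choose improves the optimal excess error by only a constant factor.

**Geometric Interpretation.** The function $\max_k\|R_kx\|_1/\sqrt d$ is the support function of the convex hull of $K$ cubes inscribed in the unit sphere. Theorem 1 thus gives the largest inradius of such a hull. It is $\mu-\Theta(1/\sqrt K)$ in the first range and $\mu+\Theta(\sqrt{\ln K/d})$ in the second.

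**Limitations.** The constant in Theorem 4 deteriorates as $\eta\to0$, and we do not prove that the threshold is exactly of order $d$. The lower bound concerns DRIVE's decoder and does not cover DRIVE$^+$. Our lists are non-explicit and dense, so trying all rotations takes $O(Kd^2)$ time. We report no experiments.

## 7 Conclusions

A fixed list of rotations can replace DRIVE's shared randomness, including for inputs chosen with knowledge of the list. Matching the uniform rotation takes an index of $(1+o(1))\log_2d$ bits, and so does exact unbiasedness. For shorter lists, one input defeats all rotations simultaneously, by a margin that we determined up to a constant factor.

## A Missing Proofs for Random Lists

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $R$ be a uniform rotation. For unit vectors $x\ne\pm y$, put $u=(x+y)/2$ and $v=(x-y)/2$. Given $Ru$, the vector $Rv$ is uniform on the sphere of radius $\|v\|_2$ in $(Ru)^\perp$. The difference
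$$h(Rx)-h(Ry)=h(Ru+Rv)-h(Ru-Rv)$$
is an odd, $2\lambda$-Lipschitz function of $Rv$. It is therefore centered, with subgaussian norm at most $C\lambda\|x-y\|_2/\sqrt d$. The case $x=-y$ follows by continuity.

For independent uniform $R_k$, the increments of $H(x)=\frac1K\sum_kh(R_kx)$ thus have subgaussian norm at most $C\lambda\|x-y\|_2/\sqrt{Kd}$. The sphere has $\epsilon$-nets of size $(1+2/\epsilon)^d$, so Dudley's inequality [15] gives
$$\mathbb E\sup_{x,y}|H(x)-H(y)|\le C\lambda/\sqrt K.$$
Finally, the average of $H$ over the sphere is $\mathbb Eh(U)$ for every list. ∎

*Proof of Lemma 2.* Write $U=g/\|g\|_2$ with $g$ standard Gaussian. Let $a=\mu+t/\sqrt d\le1$ and $\xi_i=|g_i|-\frac a2(g_i^2+1)$. If $\sum_i\xi_i\ge0$, then
$$\|g\|_1\ge\tfrac a2(\|g\|_2^2+d)\ge a\sqrt d\,\|g\|_2,$$
which is the desired event.

The $\xi_i$ have mean $-t/\sqrt d$. Uniformly in $a\in[\mu,1]$, their variance is bounded below and their third absolute moment is bounded above. Split them into $\lceil t^2\rceil$ groups of nearly equal size. A group has size $s$ with $d/(4t^2)\le s\le2d/t^2$, so its sum has mean at least $-\sqrt{2s}$. When $d/t^2$ exceeds a constant, the Berry–Esseen theorem shows that this sum is nonnegative with probability at least $c$. The groups are independent, which proves the claim. ∎

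### A.2 Proof of Theorem 3

(i) The expectation $\mathbb E\hat x$ lies in the span of the $K$ vectors $R_k^T\operatorname{sign}(R_kx)$. As $x$ varies, there are finitely many such spans, and each is a proper subspace.

(ii) Let $\theta=\mu\sqrt d+1$. For orthogonal unit vectors $x,u$, define
$$A_{x,u}=\{R:\ \|Rx\|_1\ge\theta,\ \ \langle Ru,\operatorname{sign}(Rx)\rangle\ge0\}.$$
Composing $R$ with the reflection in $u^\perp$ fixes $Rx$ and negates $Ru$. By Lemma 2, each $A_{x,u}$ therefore has probability greater than an absolute constant $\epsilon>0$.

We use the $\epsilon$-net theorem [18]. Suppose that a family of sets, each of probability greater than $\epsilon$, induces at most $\Pi(s)$ subsets on any $s$ points. Then $K\ge8/\epsilon$ independent samples miss some member with probability at most $2\Pi(2K)2^{-\epsilon K/2}$. Our family is semialgebraic, so the measurability condition of the theorem holds.

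To bound $\Pi(s)$, fix $s$ rotations. Points of $\mathbb R^d$ have at most $(N+1)^d$ membership patterns in any $N$ closed half-spaces. Hence the sign vectors of the $s$ rotated copies of $x$ jointly take at most $(sd+1)^d$ values. Once they are fixed, membership in $A_{x,u}$ is determined by $s$ half-space conditions on $x$ and $s$ on $u$. Thus $\Pi(s)\le(sd+1)^{3d}$, and some list of length $K=\lceil Cd\ln d\rceil$ meets every $A_{x,u}$.

Fix this list and a unit input $x$. Call $k$ *good* if $\|R_kx\|_1\ge\theta$, and let
$$e_k=\frac{R_k^T\operatorname{sign}(R_kx)}{\|R_kx\|_1}-x$$
be its error. We have $e_k\perp x$, and for every unit $u\perp x$ some good $k$ has $\langle e_k,u\rangle\ge0$. By separation in $x^\perp$, zero is a convex combination of the good errors. The sender finds such a combination by linear programming and samples $k$ from it, so that $\mathbb E\hat x=x$. For good $k$,
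$$\|e_k\|_2^2=\frac d{\|R_kx\|_1^2}-1\le(\mu+d^{-1/2})^{-2}-1\le\frac\pi2-1-\frac1{\sqrt d}.$$
Other inputs follow by scaling. ∎

## B Missing Proofs for Arbitrary Lists

Fix the probability vector $w$ and set $\nu_i=\sqrt K\,w_k$ for $i\in I_k$. Then
$$\sum_i\nu_ia_ia_i^T=\sqrt K\,I,\qquad\sum_i\nu_i=\sqrt K\,d.\tag{3}$$

### B.1 Rescaling the Rows

The rows of a list may repeat or cluster. We handle this by a change of position, in the spirit of Lewis [19]. For $0\preceq Y\preceq I$, define
$$W=Y^{1/2},\quad b_i=Wa_i,\quad G_{ij}=\langle b_i,b_j\rangle,\quad\sigma_i=\sum_j\nu_jG_{ij}^m,\quad\tau_i=\sum_j\nu_j\sigma_jG_{ij}^4 .$$
Note that $\|b_i\|_2\le1$ and $|G_{ij}|\le1$. Let $T=\sum_i\nu_ib_i^{\otimes m}$, and let $T_{(a)}$ be this tensor written as a $d^a\times d^{m-a}$ matrix. We use three positive semidefinite matrices:
$$P_1=T_{(1)}T_{(1)}^T=\sum_{i,j}\nu_i\nu_jG_{ij}^{m-1}b_ib_j^T,\qquad P_2=\sum_i\nu_i\sigma_ib_ib_i^T,\qquad P_3=\sum_i\nu_i\tau_ib_ib_i^T.$$

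**Lemma 5.** *Some $Y$ satisfies $Y+P_1+P_2+P_3=I$. For this $Y$, we have $\|T\|_F^2\le d$, and either $\operatorname{tr}P_3\ge d/4$ or $\|T\|_F^2\ge2^{-m}d$.*

*Proof.* The matrix
$$\Phi(Y)=\sum_{i,j}\nu_i\nu_jG_{ij}^{m-1}a_ia_j^T+\sum_i\nu_i(\sigma_i+\tau_i)a_ia_i^T$$
is continuous in $Y$, and positive semidefinite by the Schur product theorem. By Brouwer's theorem, $Y\mapsto(I+\Phi(Y))^{-1}$ has a fixed point in $\{0\preceq Y\preceq I\}$. Multiplying $Y^{-1}=I+\Phi(Y)$ by $W$ on both sides gives the identity. It follows that
$$\operatorname{tr}P_2\le\sum_i\nu_i\sigma_i=\|T\|_F^2=\operatorname{tr}P_1\le d.$$

Suppose that $\operatorname{tr}P_3<d/4$. If $\|T\|_F^2\ge d/8$, we are done. Otherwise, taking traces in the identity gives $\operatorname{tr}Y\ge d/2$. Keep only the diagonal terms of $\|T\|_F^2=\sum_{i,j}\nu_i\nu_jG_{ij}^m$. Cauchy–Schwarz, Jensen's inequality and (3) give
$$\|T\|_F^2\ge\frac1{Kd}\Big(\sum_i\nu_i\|b_i\|_2^m\Big)^2\ge d\Big(\frac{\operatorname{tr}Y}d\Big)^m\ge2^{-m}d.\qquad∎$$

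We fix this $Y$ from now on.

**Lemma 6.** *For $1\le a\le m-1$, we have $\|T_{(a)}\|_{S_6}^6\le d$ and $\|T_{(a)}\|\le\sqrt2\,K^{1/(m-4)}$.*

*Proof.* For $a\in\{1,m-1\}$, both claims follow from $P_1\preceq I$. For the other values, consider the cycle sums
$$\mathcal C(e_1,\dots,e_{2\ell})=\sum_{i_1,\dots,i_{2\ell}}\ \prod_{t=1}^{2\ell}\nu_{i_t}|G_{i_ti_{t+1}}|^{e_t},$$
where $e_t\ge0$, $i_{2\ell+1}=i_1$ and $0^0=1$. The function $\mathcal C$ is invariant under cyclic shifts and nonincreasing in each exponent. It is log-convex by Hölder's inequality. For $2\le a\le m-2$, the pair $(a,m-a)$ is a convex combination of $(2,m-2)$ and $(m-2,2)$. Hence
$$\operatorname{tr}\big[(T_{(a)}T_{(a)}^T)^\ell\big]\le\mathcal C(a,m-a,\dots,a,m-a)\le\mathcal C_\ell:=\mathcal C(2,m-2,\dots,2,m-2).\tag{4}$$

*The Schatten norm.* A zero exponent turns the cycle into a path, which we can sum from both ends. Using $P_2,P_3\preceq I$,
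$$\mathcal C(m,2,m,2,m,0)=\sum_{i,j}\nu_i\nu_j(b_i^TP_2b_i)\,G_{ij}^m\,(b_j^TP_2b_j)\le\|T\|_F^2\le d,$$
$$\mathcal C(m,4,2,4,m,0)=\sum_{i,j}\nu_i\nu_j\tau_i\tau_jG_{ij}^2=\|P_3\|_F^2\le d.$$
Shift each of these two exponent vectors by $0$, $2$ and $4$ places, and average the six results. The average alternates between $(5m+2)/6$ and $2$. Since $m\ge14$, we have $(5m+2)/6\le m-2$. Log-convexity and monotonicity give $\mathcal C_3\le d$.

*The operator norm.* Let $\kappa=K^{2/(m-4)}$. Comparing $G_{jl}^2$ with $1/\kappa$ shows that $G_{jl}^{m-2}\le\kappa G_{jl}^m+G_{jl}^2/K$. Also, $\sum_l\nu_lG_{jl}^2\le\sqrt K$ by (3). For every $i$, therefore,
$$\sum_{j,l}G_{ij}^2\,\nu_j\,G_{jl}^{m-2}\,\nu_l\le\sum_j\nu_jG_{ij}^2\big(\kappa\sigma_j+K^{-1/2}\big)\le\kappa\,b_i^TP_2b_i+1\le2\kappa .$$
Thus $\mathcal C_\ell$ is the trace of the $\ell$th power of a nonnegative $Kd\times Kd$ matrix with row sums at most $2\kappa$. It follows that $\mathcal C_\ell\le Kd(2\kappa)^\ell$. Letting $\ell\to\infty$ in (4) gives $\|T_{(a)}\|^2\le2\kappa$. ∎

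### B.2 Proof of Lemma 4

Let
$$M(g)=\sum_i\nu_if(\langle a_i,g\rangle)a_ia_i^T=\sqrt K\sum_kw_kM_k(g).$$
We need an admissible $B$ with $\mathbb E\langle M,B\rangle\ge cd$. We treat the two alternatives of Lemma 5 in turn.

**Case 1: $\operatorname{tr}P_3\ge d/4$.** Put $v_i=Ya_i$ and
$$B(g)=-\sum_i\nu_i\sigma_i\cos(\langle v_i,g\rangle)\,v_iv_i^T .$$
Since $\sum_i\nu_i\sigma_iv_iv_i^T=WP_2W\preceq I$, we have $\|B\|\le1$. For a unit vector $y$ and a matrix $H$ with $\|H\|_F=1$, the same bound and Cauchy–Schwarz give
$$|\langle DB[y],H\rangle|\le\sum_i\nu_i\sigma_i|\langle v_i,y\rangle|\,\|Hv_i\|_2\le1.$$
So $B$ is admissible.

Now $\langle v_i,a_j\rangle=G_{ij}$, and a Gaussian integral gives
$$-\mathbb E\big[f(\langle a_j,g\rangle)\cos\langle v_i,g\rangle\big]=\frac{e^{-\|v_i\|_2^2/2}}{2\sqrt\pi}\big(e^{G_{ij}^2/4}-1\big)\ge cG_{ij}^2 .$$
Consequently,
$$\mathbb E\langle M,B\rangle\ge c\sum_{i,j}\nu_i\nu_j\sigma_iG_{ij}^4=c\sum_j\nu_j\tau_j\ge c\operatorname{tr}P_3\ge cd/4.$$

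**Case 2: $\|T\|_F^2\ge2^{-m}d$.** Let $h_j$ be the orthonormal Hermite polynomials and $u$ a standard Gaussian vector. Write $[b]_j=\|b\|_2^j\,h_j(\langle b,u\rangle/\|b\|_2)$, so that $\mathbb E\big([b]_j[b']_j\big)=\langle b,b'\rangle^j$. Define
$$X_j(u)=\sum_i\nu_i[b_i]_j\,b_ib_i^T,\qquad r=m-2,\qquad X=X_r.$$
Since $\mathbb E\|X_j\|_F^2=\sum_{i,l}\nu_i\nu_lG_{il}^{j+2}$, we have
$$\mathbb E\|X\|_F^2=\|T\|_F^2\ge2^{-m}d,\qquad\mathbb E\|X_j\|_F^2\le d\quad\text{for }j\ge r.\tag{5}$$

*Moments of $X$.* We use the iterated noncommutative Khintchine inequality [20] (see also [21]). For independent standard Gaussian vectors $u^1,\dots,u^s$, rectangular matrices $A_{j_1\dots j_s}$, and $p\ge2$, it states that
$$\Big(\mathbb E\Big\|\sum A_{j_1\dots j_s}u^1_{j_1}\cdots u^s_{j_s}\Big\|_{S_p}^p\Big)^{1/p}\le(C\sqrt p)^s\max_{J\subseteq\{1,\dots,s\}}\|A^J\|_{S_p}.$$
Here $A^J$ is the block matrix whose block rows are indexed by $(j_t)_{t\in J}$ and whose block columns are indexed by the remaining $j_t$.

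With $u=s^{-1/2}\sum_tu^t$, we have
$$\mathbb E\Big[\prod_t\langle b,u^t\rangle\ \Big|\ u\Big]=\sqrt{s!/s^s}\,[b]_s.$$
By Jensen's inequality, the bound therefore applies, with a constant depending on $m$, to $X$ and to its derivative. The derivative is the $d^2\times d$ matrix
$$DX=\sqrt r\sum_i\nu_i[b_i]_{r-1}(b_i\otimes b_i)b_i^T.$$
Up to reordering and the factor $\sqrt r$, every block matrix that arises is some $T_{(a)}$ with $1\le a\le m-1$. Also, $\|T_{(a)}\|_{S_q}^q\le d\,\|T_{(a)}\|^{q-2}$ and $d^{1/q}\le2$. Taking $p=6$ and $p=q$, Lemma 6 yields
$$\mathbb E\|X\|_{S_6}^6\le Cd,\qquad(\mathbb E\|DX\|^q)^{1/q}\le\Gamma.\tag{6}$$

*Clipping.* Let $\chi$ clip the eigenvalues of a symmetric matrix to $[-1,1]$. It is the Frobenius projection onto a convex set, so it is $1$-Lipschitz in that norm. For real $\lambda$ and $L\ge1$, we have $\lambda^2\le L\lambda\chi(\lambda)+\lambda^6/L^4$. Summing over the eigenvalues of $X$ and using (5) and (6),
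$$2^{-m}d\le L\,\mathbb E\langle X,\chi(X)\rangle+Cd/L^4.$$
A sufficiently large constant $L$ gives
$$\mathbb E\langle X,\chi(X)\rangle\ge cd.\tag{7}$$

*Isolating one degree.* The matrix $\chi(X)$ may also correlate with the other Hermite components of $M$. We separate them by varying a noise parameter, as in [22]. For $0\le\rho\le\frac12$, couple $u$ to $g$ by
$$u=\rho Wg+(I-\rho^2Y)^{1/2}u',$$
where $u'$ is an independent standard Gaussian vector. Then $u$ is standard Gaussian. Set
$$B_\rho(g)=\mathbb E\big[W\chi(X(u))W\ \big|\ g\big].$$
This map is smooth, with $\|B_\rho\|\le1$ and $\|DB_\rho(g)\|\le\mathbb E[\|DX(u)\|\mid g]$. By (6), both $B_\rho$ and $-B_\rho$ are admissible.

Expand $f=\sum_jf_jh_j$, where $|f_j|\le1$. For $j\ge1$, the number $-\sqrt{j!}\,f_j=\mathbb E\varphi^{(j)}(Z)$ is the $j$th derivative at zero of the $N(0,2)$ density. Since $r$ is even, $f_r\ne0$. The identity $\mathbb E[h_j(\langle a_i,g\rangle)\mid u]=\rho^j[b_i]_j$ gives
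$$\mathbb E\langle M,B_\rho\rangle=\sum_j\alpha_j\rho^j,\qquad\alpha_j=f_j\,\mathbb E\langle X_j,\chi(X)\rangle .$$
By (7), $|\alpha_r|\ge c_1d$ for a constant $c_1\in(0,1]$. By (5) and $\|\chi(X)\|_F\le\sqrt d$, we have $|\alpha_j|\le d$ for all $j>r$.

Let $t=4^{-r}c_1/2$. By Chebyshev's theorem, a monic polynomial of degree $r$ reaches absolute value at least $2(t/4)^r$ on $[0,t]$. Hence some $\rho\in[0,t]$ satisfies
$$\Big|\sum_{j\le r}\alpha_j\rho^j\Big|\ge2(t/4)^rc_1d=4t^{r+1}d.$$
The terms with $j>r$ contribute at most $2t^{r+1}d$ in absolute value. One of the maps $B=\pm B_\rho$ therefore has $\mathbb E\langle M,B\rangle\ge2t^{r+1}d$. Since $t$ depends only on $m$, this proves the lemma. ∎
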